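# Global Optima in Nonconvex Matrix Completion: Sharp Thresholds and Exact Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy matrix completion by least squares with the MC+ spectral penalty or a rank constraint, with no restriction on the entries or the coherence of the estimate. In general, such problems can be NP-hard and need not have a solution. We show that they are solved exactly under random sampling at rate $p$, with polylogarithmically many observations per row when the rank and coherence of the truth are bounded. Suppose the penalty level exceeds the noise level $\lambda_*$ and the concavity parameter satisfies $\gamma p>1$. Then NC-Impute, run on a fine grid, converges to the unique global minimizer over all matrices up to a large operating rank. Both thresholds are sharp, and the rank restriction disappears when $\lambda\ge C_0\lambda_*$. Consequently, the rank-constrained maximum likelihood estimator exists, is unique and is computed by NC-Impute, all the way down to the spectral detection threshold. We also find the exact risk of these estimators.

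## 1 Introduction

Let a noisy version $Y$ of a low-rank $m\times n$ matrix $M$ be observed on a set $\Omega$ of entries. Mazumder, Saldana and Weng [1] estimate $M$ by minimizing
$$f(X)=\tfrac12\|\mathcal P_\Omega(X-Y)\|_F^2+\sum_iP(\sigma_i(X);\lambda,\gamma).\tag{1}$$
Their main example is the MC+ penalty, with $P(0)=0$ and $P'(\sigma)=(\lambda-\sigma/\gamma)_+$. It links the nuclear norm ($\gamma=\infty$) to the maximum likelihood problem
$$\text{minimize }\ \|\mathcal P_\Omega(X-Y)\|_F^2\quad\text{subject to }\operatorname{rank}(X)\le r.\tag{2}$$

Their algorithm, NC-Impute, first solves the nuclear norm problems. It then visits a grid of decreasing $(\lambda,\gamma)$. At each point it starts from a neighboring solution and repeatedly applies MC+ thresholding to the singular values of $\mathcal P_\Omega(Y)+\mathcal P_\Omega^\perp(X)$. The guarantees in [1] concern stationarity. The authors note that the output often appears to be globally optimal, and they ask for statistical guarantees and for a sharp comparison with the nuclear norm.

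The obstacle is that neither problem is coercive. A low-rank matrix can be enormous on a few rows and columns, fit the noise there, and remain moderate on $\Omega$. Indeed, Problem (2) is NP-hard and may have no solution [2].

Existing theory avoids such matrices. Oracle results for nonconvex penalties constrain the spikiness of the estimate [3], and landscape results add a penalty on large rows [4, 5]. Analyses of unregularized gradient descent stay near the truth [6, 7]. Leave-one-out arguments identify a global optimum when convexity is available, as for the nuclear norm [8]. Recent sharp results on rank-restricted estimators assume restricted isometry [9, 10], which entrywise sampling lacks. For the unconstrained Problem (2), the closest result we know bounds the error on the observed entries only [11]. We know of no earlier identification of the global minimizer of (1) or (2) in noisy completion. For sparse regression, see [12].

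### 1.1 Contributions and Outline

- We identify the global minimizer of (1) and show that NC-Impute finds it. The thresholds in $\lambda$ and $\gamma$ are sharp.
- We deduce the same for (2), under the weakest signal condition at which the spectrum reveals the rank.
- We obtain the exact risk. It is the risk of singular value shrinkage in the spiked model [13, 14], at parameters $(\lambda/p,\gamma p)$. A related formula for a spectral completion method appears in [15].

The main new tool is an inequality showing that a few heavy, sparsely observed rows can exploit the noise no better than fully observed rows can. A second argument then removes the heavy rows one scale at a time.

Section 2 states the results. Section 3 constructs the solution and analyzes the algorithm. Section 4 proves global optimality, and Section 5 concludes. Longer technical proofs are in Section 6.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\circ$ for the entrywise product. $P_V$ projects onto the span of $V$, $P_V^\perp=I-P_V$, and $\Pi_A$ projects onto the coordinates in $A$. We set $N=m+n$ and $d=pN$.

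## 2 Main Results

The entries of $Y-M$ are independent $N(0,\mathrm v^2)$ variables, and each entry is observed independently with probability $p$. The matrix $M=U\operatorname{diag}(\theta_1,\dots,\theta_r)V^\top$ is deterministic, with $\theta_1\ge\dots\ge\theta_r>0$. We assume that for some $L\ge100$,
$$\log N,\ r,\ \frac mn,\ \frac nm\le L,\qquad \max_{i,k}|U_{ik}|,\ \max_{j,k}|V_{jk}|\le \frac L{\sqrt N},\qquad d\ge L^{C_*},$$
where $C_*$ is a large absolute constant. One may take $L$ as large as $d^{1/C_*}$.

The noise level is $\lambda_*=\mathrm v\sqrt p(\sqrt m+\sqrt n)$. Rescaling $Y$ and $\lambda$, we assume $\lambda_*=p$ unless stated otherwise. Put
$$\tau=\frac\lambda{\lambda_*},\qquad g=\gamma p,\qquad a=\frac{\sqrt m}{\sqrt m+\sqrt n},\qquad b=1-a,\qquad\eta=\frac1L.$$
Call $(\lambda,\gamma)$ *admissible* if $1+\eta\le\tau\le L$ and $1+\eta\le g\le\infty$.

Let $\rho=P(\cdot;\tau,g)$ and $\rho(X)=\sum_i\rho(\sigma_i(X))$. The associated thresholding function is $S(t)=\min\{t,(t-\tau)_+/(1-1/g)\}$, and it acts on matrices through their singular values. Finally, let
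$$y(\theta)=\sqrt{1+(\theta-ab/\theta)_+^2},\qquad \mathcal R(\theta)=\theta^2-2\theta y'(\theta)S(y(\theta))+S(y(\theta))^2 .$$

**Theorem 1.** *There are absolute constants $C_*,C_0,c>0$ with the following property. For admissible $(\lambda,\gamma)$, with probability at least $1-N^{-20}$, there is a matrix $\hat X$ of rank at most $r$ such that:*

*(a) The NC-Impute iterates started within Frobenius distance $N^{-2}$ of $\hat X$ converge to $\hat X$, at the linear rate $1-p/(3L)$.*

*If moreover $\min(g,\theta_1)\le L$, then:*

*(b) $f(X)>f(\hat X)$ for every $X\ne\hat X$ of rank at most $L$. If $\lambda\ge C_0\lambda_*$, this holds for every $X\neq\hat X$.*

*(c) Up to an error $d^{-c}$, we have $\|\hat X-M\|_F^2=\sum_k\mathcal R(\theta_k)$ and $\|\mathcal P_\Omega^\perp(\hat X-M)\|_F^2=(1-p)\sum_k\mathcal R(\theta_k)$.*

*Consider also an admissible grid on which the derivatives $\rho'$ at neighboring points differ by at most $N^{-3}$ on $[0,\theta_1+2]$. On the intersection of the above events, NC-Impute converges to $\hat X$ at every grid point.*

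Such grids exist with $O(N^7\log(2+\theta_1))$ points. After its convex stage, the algorithm therefore needs polynomially many SVDs. When $g\le L$, the theorem places no condition on the singular values of $M$. A cap on the operating rank is also used in the experiments of [1].

**Corollary 2.** *In the original units, suppose $\sigma_r(M)\ge(1+\eta)\,\mathrm v\,(mn)^{1/4}/\sqrt p$. With probability at least $1-N^{-20}$, Problem (2) has a unique solution. It equals $\hat X$ for suitable $(\lambda,\gamma)$, and*
$$\|\hat X-M\|_F^2=\frac{\mathrm v^2}p\Big[\sum_{k\le r}\Big(m+n+\frac{3mn\,\mathrm v^2}{p\,\sigma_k(M)^2}\Big)+O(Nd^{-c})\Big].$$

A singular value below $\mathrm v(mn)^{1/4}/\sqrt p$ produces no spectral outlier (Lemma 11). The two thresholds of Theorem 1 are sharp in the following sense.

**Proposition 3.** *Fix $m/n$, $\tau$ and $g$, and let $N\to\infty$. The following hold with probability tending to one.*

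*(a) If $\tau<1$, every stationary point $X$ of (1) satisfies $\|\mathcal P_\Omega(X-M)\|_F^2\ge c'\mathrm v^2|\Omega|$, where $c'>0$ depends only on $\tau$ and $m/n$.*

*(b) If $\tau>1$, $p<g<1$, $r=1$, and $\theta_1$ is fixed with $\max(1,\tau\sqrt g)<y(\theta_1)<\tau$, then NC-Impute returns $0$ on every grid, while a rank-one matrix has a smaller objective value.*

**Remark (comparison with the nuclear norm).** Let $m=n$, and let all singular values equal $\xi\,\mathrm v\sqrt{n/p}$ with $\xi>1$. The function $\mathcal R$ is smallest when $S(y)=\theta y'$. MC+ reaches this value as $\lambda\downarrow\lambda_*$ with
$$\gamma=\frac{1+\xi}{2p}.$$
In units of $rn\mathrm v^2/p$, its risk is then $2-\xi^{-2}$. The best nuclear norm risk over $\lambda>\lambda_*$ is larger by $4(1-1/\xi)^2$, so the ratio tends to 3 for strong signals.

## 3 The NC-Impute Solution

Throughout, $C$ and $c$ denote absolute constants, and $C_*$ is chosen last. We write $x\lesssim x'$ for $x\le L^Cx'$. We write $o(x)$ for a quantity of absolute value at most $L^Cd^{-c}x$. Each probabilistic statement below holds with probability at least $1-N^{-30}$, and we work on the intersection of these events.

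Put $\nu=(\sqrt m+\sqrt n)^{-2}$ and
$$W=p^{-1}\mathcal P_\Omega(Y-M),\qquad Q_{ij}=p^{-1}\mathbb 1_{(i,j)\in\Omega}-1,\qquad \|X\|_\Omega^2=p^{-1}\|\mathcal P_\Omega X\|_F^2 .$$
The observed entries of $W$ have variance $\nu/p$. Up to an additive constant, $f/p$ equals
$$F(X)=\tfrac12\|X-M\|_\Omega^2-\langle W,X-M\rangle+\rho(X).$$

**Lemma 4.** *The following hold.*

*(E1) $\|W\|\le1+o(1)$, $\|Q\|\lesssim\sqrt{N/p}$ and $|W_{ij}|\lesssim d^{-1/2}$. Up to relative error $\lesssim d^{-1/2}$, each row has $np$ observed entries and norm $b$ in $W$. For columns the values are $mp$ and $a$.*

*(E2) For all $s,h>0$ and all matrices $x,z$ with $\|x\|_F^2,\|z\|_F^2\le s$ and rows satisfying $|x_i|^2,|z_j|^2\le p/h$,*
$$\Big|\sum_{i,j} Q_{ij}|x_i|^2|z_j|^2\Big|+\Big|\|xz^\top\|_\Omega^2-\|xz^\top\|_F^2\Big|\lesssim s^{3/2}h^{-1/2}+s/h .$$

*(E3) Any $k$ rows and $k$ columns meet in $\lesssim pk^2+k$ observed entries. If $pk\le1$, then among the observed entries of any $k$ rows, $\lesssim k(pkd+1)$ share a column with another such entry. The same holds with rows and columns exchanged.*

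*(E4) $\langle W,X\rangle\le C\sqrt{\operatorname{rank}X}\,\|X\|_\Omega$ for all $X$.*

*Proof.* See Section 6.1. ∎

If $R$ is supported on $\Omega$ with entries $\lesssim d^{-1/2}$, Cauchy–Schwarz gives, for any $\mathcal E\subset\Omega$,
$$\Big|\sum_{\mathcal E}R_{ij}X_{ij}\Big|\lesssim\sqrt{|\mathcal E|/N}\,\|X\|_\Omega.\tag{3}$$

### 3.1 A Regular Stationary Point

Call a family of vectors *regular* if its members have entries $\lesssim N^{-1/2}$ and satisfy $\|Q(v\circ v')\|_\infty\lesssim d^{-1/2}$. Here $v,v'$ are any two members in $\mathbb R^n$, and $Q^\top$ replaces $Q$ for members in $\mathbb R^m$.

Suppose $U_0$ and $V_0$ each have at most $r$ regular orthonormal columns. Then
$$\|X\|_\Omega^2=(1+o(1))\|X\|_F^2\quad\text{for all }X=xV_0^\top+U_0z^\top.\tag{4}$$
To see this, take $U_0^\top x=0$ and expand $\sum Q_{ij}X_{ij}^2$. Regularity handles the two squares. The cross term is $\lesssim\|Q\|N^{-1}\|x\|_F\|z\|_F$.

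**Proposition 5.** *There is a matrix $\hat X=S(M+\hat W)$, where $\hat W=W-Q\circ(\hat X-M)$, with the following properties. We have $\|\hat W-W\|\lesssim d^{-1/2}$, the entries of $\hat X-M$ are $\lesssim1/N$, and the singular vectors of $M+\hat W$ with singular values above $1+\eta/4$ are regular.*

*Proof.* See Section 6.2. ∎

At most $r$ singular values of $M+\hat W$ exceed $1+\eta/4$. We can therefore choose $y_*\in[1+\eta/3,1+\eta/2]$ at distance at least $\eta/(100r)$ from all its singular values. Let $\hat U,\hat V$ hold the $\hat r$ singular pairs above $y_*$, and write $E^\perp=P_{\hat U}^\perp EP_{\hat V}^\perp$.

The residual
$$R=p^{-1}\mathcal P_\Omega(Y-\hat X)=M+\hat W-\hat X$$
has entries $\lesssim d^{-1/2}$. It splits as $R=G+R^\perp$, where $G=P_{\hat U}RP_{\hat V}$, $\|G\|\le\tau$ and $\|R^\perp\|\le y_*$. Since $\rho+\|\cdot\|_F^2/(2g)$ is convex, its subgradient inequality gives, for all $E$,
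$$\rho(\hat X+E)-\rho(\hat X)-\langle G,E\rangle\ge\tau\|E^\perp\|_*-\frac{\|E\|_F^2}{2g}.\tag{5}$$

### 3.2 Convergence Analysis

*Proof of Theorem 1(a) and the grid statement.* Let $\hat X+D$ and $\hat X+D_+$ be consecutive iterates. Then $R+(\mathcal P_\Omega^\perp D-D_+)/p$ is a subgradient of $\rho$ at $\hat X+D_+$. Adding its subgradient inequality to (5) gives
$$(1-p/g)\|D_+\|_F^2+\tfrac12p\eta\|D_+^\perp\|_*\le\|\mathcal P_\Omega^\perp D\|_F\|\mathcal P_\Omega^\perp D_+\|_F .$$

Suppose $\|\mathcal P_\Omega^\perp D\|_F\le N^{-2}$. Then $\|D_+^\perp\|_\Omega\lesssim p^{-3/2}N^{-2}\|D_+\|_F=o(\|D_+\|_F)$. By (4), $\|\mathcal P_\Omega^\perp D_+\|_F^2\le(1-p+o(p))\|D_+\|_F^2$. Hence $\|\mathcal P_\Omega^\perp D\|_F$ contracts by the factor
$$\frac{1-p+o(p)}{1-p/g}\le1-\frac p{3L}.$$
Since also $\|D_+\|_F\lesssim\|\mathcal P_\Omega^\perp D\|_F$, this proves (a). For $g=\infty$, convexity then shows that $\hat X$ is the unique minimizer.

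Now let $\hat X+D$ be the matrix of Proposition 5 at a neighboring grid point. Its residual is $R-p^{-1}\mathcal P_\Omega D$. Changing at most $r$ singular values by $N^{-3}$ turns this into a subgradient of $\rho$ at $\hat X+D$. Thus
$$\|D\|_\Omega^2\le\|D\|_F^2/g+\sqrt r\,N^{-3}\|D\|_F.$$
The matrix $D$ has the form required by (4), so $\|D\|_F\lesssim N^{-3}$. Every warm start computed to accuracy $N^{-3}$ therefore lies in the ball of part (a). ∎

### 3.3 Optimal Value and Risk

From now on $\min(g,\theta_1)\le L$. Let $\chi(t)=\max_{s\ge0}\{ts-s^2/2-\rho(s)\}$, which vanishes for $t\le\tau$. The fully observed problem has value
$$\Phi(M,W')=\min_X\Big\{\tfrac12\|X-M\|_F^2-\langle W',X-M\rangle+\rho(X)\Big\}=\tfrac12\|M\|_F^2+\langle M,W'\rangle-\sum_k\chi(\sigma_k(M+W')).\tag{6}$$
Define $F_0=\sum_k[\theta_k^2/2-\chi(y(\theta_k))]$.

Let $\Theta$ be a small power of $d$, and let $M_\Theta$ be $M$ with its singular values truncated at $\Theta$. If $\|W'\|\lesssim1$, then
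$$|\Phi(M,W')-\Phi(M_\Theta,W')|\lesssim1/\Theta.\tag{7}$$
Only the case $g\le L$ needs proof. With $Z=M+W'$ we have $\partial\Phi/\partial\theta_k=u_k^\top(Z-S(Z))v_k$. The matrix $Z-S(Z)$ lives on the singular spaces of $Z$ below $g\tau$, and the projections of $u_k,v_k$ on these spaces have norm $\lesssim1/\theta_k$. So the derivative is $\lesssim\theta_k^{-2}$, which gives (7). Direct calculation shows that truncation also changes $F_0$ by $\lesssim1/\Theta$.

Strong convexity gives $\|\hat X-S(M+W)\|_F=o(1)$. Combining (6), (7), Proposition 5 and the outlier locations in Lemma 11, we obtain
$$F(\hat X)=\Phi(M,W)+o(1)=F_0+o(1).\tag{8}$$

*Proof of Theorem 1(c).* Multiply the quadratic term in the minimum in (6) by $\kappa$, where $|\kappa-1|\le\eta/2$. The value is concave in $\kappa$, and $\frac12\|S(M+W)-M\|_F^2$ is a supergradient at $\kappa=1$.

By rescaling, this value is $\kappa^{-1}\Phi(\kappa M,W)$ computed with $\kappa g$ in place of $g$. By (8) it is within $o(1)$ of the corresponding $\kappa^{-1}F_0$. The derivative of the latter in $\kappa$ equals $\frac12\sum_k\mathcal R(\theta_k)$ at $\kappa=1$. This derivative is $L^C$-Lipschitz; for large $\theta$, use $\mathcal R(\theta)=a^2+b^2+3a^2b^2/\theta^2$.

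Comparing difference quotients gives the first formula. The second follows from $\|Q\circ(\hat X-M)\|=o(1)$. ∎

## 4 Global Optimality

Fix a competitor $X$ with $F(X)\le F(\hat X)$, and assume that $\operatorname{rank}X\le L$ or $\tau\ge C_0$. Put $\Delta=X-M$ and $D=X-\hat X$. We must show that $D=0$.

### 4.1 Heavy Rows and Columns

Given sets $A$ of rows and $B$ of columns, called *heavy*, we write $E_c$, $E_A$ and $E_B$ for the parts of a matrix $E$ on the *core* $A^c\times B^c$, on $A\times B^c$ and on $A^c\times B$. Put $\beta=\sqrt{(|A|+|B|)/N}$. In all uses $\beta=o(1)$.

**Lemma 6.** *Let $X_*$ be $M$ or $\hat X$, and let $\rho(X)\lesssim1$. Let $J,J'$ be block diagonal, equal to the identity on the core coordinates, and of norm $\lesssim1$. Put $E=J(X-X_*)J'^\top$. Then*
$$\rho(X_*+E)\le\rho(JXJ'^\top)+L^C\beta(1+\|E\|_F).$$
*If $J,J'$ are diagonal with entries in $[0,1]$, then also $\rho(X_*+E)\le\rho(X)+L^C\beta(\beta+\|E\|_F)$.*

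*Proof.* Let $U_*$ be $U$ or $\hat U$, and put $N_1=\Pi_AU_*(\Pi_{A^c}U_*)^+$. This matrix has rank at most $r$ and norm $\lesssim\beta$. The map $C_1=(I+(I-J)N_1)J$ fixes $U_*$. Define $C_2$ similarly for columns.

Then $C_1XC_2^\top$ differs from $X_*+E$ by $\lesssim\beta\|E\|_F$ in nuclear norm. The first claim follows because $\rho(t\sigma)\le t\rho(\sigma)$ for $t\ge1$.

In the diagonal case, $(C_1z)_i$ is a convex combination of $z_i$ and $(N_1z)_i$. Hence $\|C_1\|^2\le1+\|N_1\|^2$, which gives the second claim. ∎

In the rest of Sections 4.1 and 4.2, $h$ is a sufficiently small power of $d$, and $K$ is an integer of the order of a sufficiently small power of $h$. The next result has the form of the Chevet–Gordon inequality. It places no bound on the unobserved heavy entries.

**Proposition 7.** *The following holds for all $A,B$ with $|A|+|B|\le5Kh/p$ and all $E=E_c+E_A+E_B$. Suppose that $E_c+E_A$ and $E_c+E_B$ have rank at most $3K$, that $\|E_c\|_F+\|E\|_\Omega\le K$, and that the rows and columns of $E_c$ have squared norm at most $Kp/h$.*

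*Then there are contractions $C_A$ of $\mathbb R^A$ and $C_B$ of $\mathbb R^B$ such that $\tilde E_A=C_AE_A$ and $\tilde E_B=E_BC_B$ have Frobenius norm at most $K^C$, and*
$$\langle W,E\rangle-\tfrac12\|E_A+E_B\|_\Omega^2\le b\|(E_c+\tilde E_A)P_V^\perp\|_*+a\|P_U^\perp(E_c+\tilde E_B)\|_*-\tfrac12\|\tilde E_A+\tilde E_B\|_F^2+o(1).$$

*Proof.* See Section 6.3. ∎

### 4.2 Locating the Competitor

**Proposition 8.** *We have $\rho(X)\lesssim1$. There are $A,B$ for which $\beta$, $\|D_c\|_F$, $\|D-D_c\|_\Omega$ and $(\rho(X)-\rho(\hat X))_+$ are all $o(1)$.*

*Proof.* We use Maurey's device of random sparsification. Write a matrix $T$ as $xz^\top$ using its SVD, with $\|x\|_F^2=\|z\|_F^2=\|T\|_*$. Its *sketch of size $k$* is
$$T^\flat=k^{-1}\sum_{l\le k}(x\epsilon_l)(z\epsilon_l)^\top,$$
where the $\epsilon_l$ are independent random sign vectors. Then $\mathbb ET^\flat=T$, $\operatorname{Var}T^\flat_{ij}\le3|x_i|^2|z_j|^2/k$ and $\|T^\flat\|_*\le\|T\|_*$.

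*Step 1: $\rho(X)+\|\Delta\|_\Omega\lesssim1$.* We have $F(X)\le F(\hat X)\lesssim1$. If $\operatorname{rank}X\le L$, the claim follows from (E4).

Otherwise, let $k$ singular values of $X$ exceed $\tau/2$. Let $T=xz^\top$ be the rest of its SVD, and put $t=\|T\|_*$. Then $k+t\le2\rho(X)/\tau$.

Discard the rows and columns on which $|x_i|^2$ or $|z_j|^2$ exceeds $tp/L^C$. By (3) they contribute $\lesssim\|\Delta\|_\Omega$ to $\langle W,\Delta\rangle$. On the remaining submatrix, (E2) gives $p^{-1}\sum_\Omega|x_i|^2|z_j|^2\le2t^2$. Replace $T$ by a sketch of size $k+r$, apply (E4) on that submatrix, and average. We get
$$\langle W,\Delta\rangle\le(L^C+C\sqrt{k})\|\Delta\|_\Omega+Ct\le\tfrac14\|\Delta\|_\Omega^2+C\rho(X)/\tau+L^C .$$
This proves the claim when $\tau\ge C_0$.

*Step 2: choice of $A$ and $B$.* Now write $X=X_K+T$, where $X_K$ is the best rank-$K$ approximation and $T=xz^\top$. By Step 1, $\|T\|_*\lesssim1$ and $\|T\|\lesssim1/K$. Declare heavy the indices with $|x_i|^2$ or $|z_j|^2$ above $p/h$. By (E2), the restriction of $X_K-M$ to the other indices has $\Omega$-norm $\lesssim1$.

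By [16, Lemma 1], any matrix of rank $k$ can be given leverage scores at most $\alpha$ by multiplying at most $k/\alpha$ rows by factors in $[0,1]$. Apply this with $\alpha=p/h$ to both factors of the restriction, and declare the reweighted indices heavy too.

Apply (E2) to the SVD of the reweighted matrix, divided by its operator norm. This shows that its Frobenius norm is $\lesssim1$. Consequently $|A|+|B|\le5Kh/p$, the rows and columns of $\Delta_c$ have squared norm $\lesssim p/h$, and, by (E2) again,
$$\|\Delta_c\|_F\lesssim1,\qquad\|\Delta_c\|_\Omega^2=\|\Delta_c\|_F^2+o(1).$$

Let $\Delta_h$ be $\Delta_A+\Delta_B$ with the rows and columns on which $|x_i|^2$ or $|z_j|^2$ exceeds $p\sqrt K$ set to zero. By (3) and (E3), $\langle W,\Delta-\Delta_c-\Delta_h\rangle=o(1)$.

*Step 3: a sharp lower bound.* For $\iota\in\{1,1+\eta/4\}$, put $w=\iota^{-2}(1+\eta/4)^{-1}$, so that $w\ge1/(1+\eta)$. We claim that
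$$\mathcal J_\iota:=\tfrac12\|\Delta_c\|_F^2+\tfrac w2\|\iota\Delta_h\|_\Omega^2-\langle W,\Delta_c+\iota\Delta_h\rangle+\rho(X)\ge F_0-o(1).\tag{9}$$

Keep the index sets fixed and replace $T$ by a sketch of size $K$. In expectation this increases $\mathcal J_\iota$ by at most $o(1)$. Indeed, the variance terms are $\lesssim K^{-1/2}$ by (E2), and $\tau\|T\|_*\le\rho(T)+o(1)$.

Except with probability $N^{-100}$, we have $|(x\epsilon_l)_i|\lesssim|x_i|$ and $|(z\epsilon_l)_j|\lesssim|z_j|$ for all $i,j,l$. The exceptional event is harmless because $\mathcal J_\iota\ge-N^3$ always. We may thus assume that $E=w(\Delta_c+\iota\Delta_h)$ satisfies the hypotheses of Proposition 7. Dividing its conclusion by $w$ gives
$$\mathcal J_\iota\ge\tfrac12\|\Delta_c\|_F^2+\tfrac w2\|\tilde\Delta_A+\tilde\Delta_B\|_F^2-b\|(\Delta_c+\tilde\Delta_A)P_V^\perp\|_*-a\|P_U^\perp(\Delta_c+\tilde\Delta_B)\|_*+\rho(X)-o(1).$$
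Here $\sqrt w\tilde\Delta_A$ and $\sqrt w\tilde\Delta_B$ are obtained from $\Delta_A$ and $\Delta_B$ by contractions.

We split this expression into two one-sided problems. Put
$$\Delta_1=\Delta_c+\sqrt{w/b}\,\tilde\Delta_A=J_1\Delta\Pi_{B^c},\qquad\Delta_2=\Delta_c+\sqrt{w/a}\,\tilde\Delta_B=\Pi_{A^c}\Delta J_2^\top,$$
where the heavy blocks of $J_1$ and $J_2$ have norms at most $b^{-1/2}$ and $a^{-1/2}$. For unit vectors $u,v$,
$$b|J_1u|^2|\Pi_{B^c}v|^2+a|\Pi_{A^c}u|^2|J_2v|^2\le1-|\Pi_Au|^2|\Pi_Bv|^2\le1 .$$
Apply this to each term of the SVD of $X$. The function $\rho(\sqrt{\cdot})$ is concave, and $\rho$ is subadditive on matrices by Rotfel'd's inequality [17]. With Lemma 6 we obtain
$$b\rho(M+\Delta_1)+a\rho(M+\Delta_2)\le\rho(X)+o(1).$$

By convexity of the nuclear norm, it follows that $\mathcal J_\iota\ge b\mathcal J^{(1)}+a\mathcal J^{(2)}-o(1)$, where
$$\mathcal J^{(1)}=\tfrac12\|\Delta_1\|_F^2-b\|(\Delta_c+\tilde\Delta_A/b)P_V^\perp\|_*-a\|P_U^\perp\Delta_c\|_*+\rho(M+\Delta_1)$$
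and $\mathcal J^{(2)}$ is defined symmetrically.

By duality, the two nuclear norm terms add up to $\langle W_1,\Delta_1\rangle$, where
$$W_1=b\big(\Pi_{A^c}+(wb)^{-1/2}\Pi_A\big)O_1P_V^\perp+a\,\Pi_{A^c}P_U^\perp O_2,\qquad\|O_1\|,\|O_2\|\le1 .$$
Thus $\mathcal J^{(1)}\ge\Phi(M,W_1)$. To bound singular values, we use the elementary identity
$$\min_{qq'=\bar\theta^2,\ q>0}\big(q+q'+a^2/q+b^2/q'\big)=2y(\bar\theta)\qquad(\bar\theta^2\ge ab).\tag{10}$$

Let $M'$ be $M_\Theta$ without its first $k-1$ components, and take $\bar\theta^2=\max(\|M'\|^2,\,b/w-b^2)$. For unit $u,v$, with $u_c=\Pi_{A^c}u$ and $u_A=\Pi_Au$,
$$2u^\top M'v\le q|P_Uu_c|^2+q'|P_Vv|^2+L^C\Theta\beta,$$
$$2u^\top W_1v\le q|P_U^\perp u_c|^2+q'|P_V^\perp v|^2+\frac{a^2}q+\frac{b^2|u_c|^2+(b/w)|u_A|^2}{q'} .$$
Our choice of $\bar\theta$ gives $b/(wq')\le q+b^2/q'$. Adding the two bounds and using (10), we get $\sigma_k(M_\Theta+W_1)\le y(\bar\theta)+L^C\Theta\beta$.

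When $\bar\theta^2=b/w-b^2$, we have $y(\bar\theta)^2\le1+\eta$, so the corresponding term $\chi$ in (6) vanishes. Also $|\langle M_\Theta,W_1\rangle|\lesssim\Theta\beta$. Now (6) and (7) give $\mathcal J^{(1)}\ge F_0-o(1)$. The same holds for $\mathcal J^{(2)}$, which proves (9).

*Step 4.* By Step 2,
$$F(X)\ge\mathcal J_1+\tfrac\eta{16}\|\Delta_h\|_\Omega^2-o(1),\qquad F(X)\ge\mathcal J_{1+\eta/4}+\tfrac\eta4\langle W,\Delta_h\rangle-o(1).$$
With (8) and (9), these give $\|\Delta_h\|_\Omega=o(1)$ and $\langle W,\Delta_h\rangle\le o(1)$. Put $E=M+\Delta_c-\hat X$. Expanding $F(X)\le F(\hat X)$, and using Step 2 and $\|\hat W-W\|\lesssim d^{-1/2}$, yields
$$\Big[\tfrac12\|E\|_F^2-\langle R,E\rangle+\rho(\hat X+E)-\rho(\hat X)\Big]+\big[\rho(X)-\rho(M+\Delta_c)\big]+\tfrac12\|\Delta-\Delta_c\|_\Omega^2\le o(1).$$
By (5), the first bracket is at least $\frac\eta4(\|E\|_F^2+\|E^\perp\|_*)$. By Lemma 6, the second is at least $-o(1)$. Hence all three terms are $o(1)$, and so is $\|E\|_*$. The proposition follows, since $E_c=D_c$ and the entries of $\hat X-M$ are $\lesssim1/N$. ∎

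### 4.3 Removing the Last Heavy Rows

Proposition 8 still allows some rows of $X$ to be arbitrarily large. The noise in one row has an effect of order $p$ on $F$, which can be far below the error $o(1)$.

Say that $X$ is *$s$-close* if there are $A,B$ with $p(|A|+|B|)\le s$ and
$$\|D_c\|_F^2\le s,\qquad\rho(X)-\rho(\hat X)-\langle G,D_c\rangle\le s.\tag{11}$$

**Proposition 9.** *For some absolute $c_1\in(0,1)$, the matrix $X$ is $s$-close for $s=2^{-j}d^{-c_1}$ and every $j\ge0$.*

Letting $j\to\infty$ gives $A=B=\emptyset$ and $D=0$. **This proves Theorem 1(b).**

*Proof.* We describe the constructions for rows; columns are treated in the same way. For a heavy row $i$, let $c_i$ be row $i$ of $D_A\hat V$. Given weights $\kappa\in[0,1]$ on the heavy indices, let $D_\kappa$ be $D$ with these rows and columns multiplied by their weights. Lemma 6 and (5) give
$$\rho(X)-\rho(\hat X)-\langle G,D_\kappa\rangle\ge\tau\|D_\kappa^\perp\|_*-\frac{\|D_\kappa\|_F^2}{2g}-L^C\beta(\beta+\|D_\kappa\|_F).\tag{12}$$
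Also $|\langle G,D_\kappa-D_c\rangle|\lesssim\beta\|D_\kappa\|_F$.

Suppose (11) holds with $\beta^2\le s=o(1)$. We claim that
$$\sum_{\text{heavy }i}\kappa_i^2|c_i|^2\lesssim s\quad\Longrightarrow\quad\|D_\kappa\|_F^2+\|D_\kappa^\perp\|_*\lesssim s.\tag{13}$$
With $t=\|D_\kappa\|_F$, we have $\|D_\kappa-D_\kappa^\perp\|_F\lesssim\sqrt s+\beta t$. By (12), $\|D_\kappa^\perp\|_*\lesssim s+t^2$. So $t\lesssim\sqrt s+t^2$. Increasing the weights continuously from zero proves (13).

*Step 1: the initial scale.* Take $A,B$ from Proposition 8. Choose $\varepsilon=o(1)$ so that (11) holds with $s=\varepsilon$, and so that $\beta^2$ and $\|D-D_c\|_\Omega^2$ are at most $\varepsilon$.

Write row $i$ of $D_A$ as $\hat Vc_i+z_i$, and call it *hidden* if $|c_i|$ exceeds four times its $\Omega$-norm. By regularity, a hidden row has $|\hat V^\top(Q_i\circ z_i)|\ge|c_i|/2$. On the other hand, every matrix $E$ with rows $E_i$ satisfies
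$$\sum_i|\hat V^\top(Q_i\circ E_i)|\lesssim\|E\|_*/\sqrt p .$$
It suffices to check this for rank one, where it follows from the bound on $\|Q\|$.

Put $\mu(\ell)=\sum_{\text{hidden}}\min(|c_i|^2,\ell^2)$, and suppose $\mu(\ell)=\varepsilon$. Apply (13) with $\kappa_i=\min(1,\ell/|c_i|)$ on hidden rows and $\kappa=0$ on all other heavy indices. This gives $\varepsilon/\ell\le\sum\kappa_i|c_i|\lesssim\varepsilon/\sqrt p$, so $\sqrt p\lesssim\ell$. Therefore $\mu(\sqrt p)\lesssim\varepsilon$, whether or not such an $\ell$ exists.

Keep as heavy only the hidden indices with $|c_i|^2>p$. There are $\lesssim\varepsilon/p$ of them. Apply (13) with weight 0 on these and weight 1 on the others. It shows that $X$ is $L^C\varepsilon$-close, which fixes $c_1$.

*Step 2: setting up the induction.* Let $X$ be $s$-close, with sets $A_0,B_0$. We show that it is $o(s)$-close, and hence $s/2$-close. We start from
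$$0\ge F(X)-F(\hat X)=\tfrac12\|D\|_\Omega^2-\langle R,D\rangle+\rho(X)-\rho(\hat X).\tag{14}$$
By (3), $\langle R,D-D_c\rangle\lesssim\sqrt s\|D\|_\Omega$. Together with (12) at $\kappa=0$, this gives $\|D\|_\Omega^2\lesssim s$.

From now on $c_i$ denotes row $i$ of $D\Pi_{B_0^c}\hat V$, for every $i$. On $A_0$ put $\kappa_i^0=\min\{1,(2\|D_i\|_\Omega+\sqrt p)/|c_i|\}$. By (13),
$$D_{\kappa^0}=x^0\hat V^\top+\hat Uz^{0\top}+xz^\top,$$
where $x^0,z^0,x,z$ all have squared Frobenius norm $\lesssim s$.

Reset $h=d^{c_1/100}$ and put $\delta=(sh+1/d)^{1/2}$. Enlarge $A_0,B_0$ to $A,B$ by adding the indices where a row of one of these four factors has squared norm above $p/h$. Then $|A|+|B|\lesssim sh/p$ and $\beta^2=o(s)$. The core now refers to $A,B$.

The matrix $D_c$ equals $\Pi_{A^c}x^0\hat V^\top+\hat U(\Pi_{B^c}z^0)^\top$ plus three products of two factors. Each of these factors has squared Frobenius norm $\lesssim s$ and squared row norms $\lesssim p/h$. By (4) and (E2),
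$$\|D_c\|_\Omega^2=\|D_c\|_F^2+o(s).\tag{15}$$

*Step 3: shrinking each heavy row.* For $i\in A$, let $\Omega_i'$ consist of the columns outside $B$ that are observed in row $i$ and in no other row of $A$. Call $i$ *crowded* if this omits more than $\delta d$ of its observed entries. By (E3) there are $\lesssim\delta sh/p$ crowded rows. Give them weight $\kappa_i=0$. By (3), the crowded rows and the omitted entries contribute $o(s)$ to $\langle R,D\rangle$.

For any other $i\in A$, work in $\mathbb R^{\Omega_i'}$. Write the row of $D$ as $v+z$, where $v$ is the restriction of $\hat Vc_i$. Then $|v|^2=(1+o(1))p|c_i|^2$. Row $i$ of $R\hat V=G\hat V$ has norm $\lesssim N^{-1/2}$. Hence the restricted row of $R$ is within $L^C\delta$ of a vector $w\perp v$ of norm exactly $b$. Replacing it by $w$ in all rows costs $\lesssim\delta\sqrt{sh}\,\|D\|_\Omega=o(s)$.

Let $\bar z$ be the projection of $z$ on the span of $v$ and $w$, and put $\zeta=|\bar z|/|v|$. Set $\kappa_i=1$ if $v=0$ or $\zeta\le\eta/10$. Otherwise set
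$$\kappa_i=\min\{1,\;pb\min(\zeta,1)/|v|\}.$$
On $A_0$ we have $\kappa_i\le\kappa_i^0$. We claim that
$$\langle w,v+z\rangle-\frac{|v+z|^2}{2p}\le b\kappa_i|\bar z|-(1-\eta/10)^2\frac{\kappa_i^2|v|^2}{2p}.\tag{16}$$

This is immediate if $v=0$ or $\zeta\le\eta/10$. Otherwise write $\bar z=\alpha_1|v|w/b-\alpha_2v$ and $t=|v|/(pb)$, so that $\zeta^2=\alpha_1^2+\alpha_2^2$. It suffices to show
$$t\alpha_1-\tfrac12t^2\big(\alpha_1^2+(1-\alpha_2)^2\big)\le\tilde t\zeta-\tfrac12\tilde t^2,\qquad\tilde t=\min(t,\zeta,1).$$
The left side never exceeds $\min(\zeta,1)^2/2$, which settles the case $\tilde t<t$. If $\tilde t=t$, the claim follows from $t(\alpha_2-\zeta^2/2)\le\alpha_2^2/(2\zeta)\le\zeta-\alpha_1$.

Let $\Gamma$ have the vector $b\bar z/|\bar z|$ in row $i$, and the analogous vectors of norm $a$ in the heavy columns. Use zero when $\bar z=0$ or the index is crowded. The supports are disjoint, so $\|\Gamma_A\|\le b$ and $\|\Gamma_B\|\le a$.

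On $A\times B^c$, the matrix with rows $\kappa_i(D_i-\hat Vc_i)$ agrees with $D_\kappa^\perp$ up to nuclear norm $\lesssim\beta\sqrt s=o(s)$. Similarly, $\sum_{i\in A}\kappa_i^2|c_i|^2=\|\Pi_AD_\kappa\|_F^2+o(s)$ and $\langle R^\perp,D_c\rangle=\langle(R^\perp)_c,D_\kappa^\perp\rangle+o(s)$. Put $\tilde R=(R^\perp)_c+\Gamma$. Summing (16) and using (15), we obtain
$$\langle R,D\rangle-\tfrac12\|D\|_\Omega^2\le\langle G,D_\kappa\rangle+\langle\tilde R,D_\kappa^\perp\rangle-\tfrac12(1-\eta/10)^2\|D_\kappa\|_F^2+o(s).\tag{17}$$

*Step 4: $\Gamma$ creates no new outlier.* Let $\partial A$ be the set of columns observed in some row of $A$, and define $\partial B$ similarly. Put $\mathcal U=\operatorname{span}U+\mathbb R^{\partial B}$ and $\mathcal V=\operatorname{span}V+\mathbb R^{\partial A}$. Since $|\partial A|,|\partial B|\lesssim shN$, both sums are orthogonal up to $o(1)$.

Let $M'$ be $M$ without its first $\hat r$ components, and let $q,q'$ attain (10) for $\bar\theta^2=\max(\|M'\|^2,ab)$. By Lemma 11 and the choice of $y_*$, we have $y(\bar\theta)\le y_*-\eta/(200r)$.

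Consider unit vectors $u,v$ whose core parts $u_c,v_c$ have squared entries at most $p/s$. We claim that, uniformly over such vectors and over $A,B$,
$$2u_c^\top Wv_c\le q|P_{\mathcal U}^\perp u_c|^2+q'|P_{\mathcal V}^\perp v_c|^2+a^2|v_c|^2/q+b^2|u_c|^2/q'+o(1).\tag{18}$$
Apply Lemma 10 to $\omega=(u_c,v_c)$ with $Z=(q^{-1}I+hP_{\mathcal U})\oplus(q'^{-1}I+hP_{\mathcal V})$. Its variance term is $(\nu/p)\sum_\Omega(u_{c,i}^2Z_{jj}+v_{c,j}^2Z_{ii})$.

Off $\partial A$, the diagonal of $P_{\mathcal V}$ is $\lesssim1/N$. Only $\lesssim\delta sh/p$ rows outside $A$ have more than $\delta d$ observed entries in $\partial A$, as follows by applying (E3) to $A$ together with such rows. These rows carry mass $\lesssim\delta h$ of $u_c$. Hence the projections add only $o(1)$ to the variance term.

By (E2), we may take $\varsigma^2\lesssim1/(N\max(s,p))$ in Lemma 10. A union bound over $A$, $B$ and $\hat r$ needs $t^2\lesssim1+sh/p$, so $\varsigma t=o(1)$. The statement does not depend on $s$ once $s<N^{-2}$, so only $O(\log N)$ scales occur. This proves (18).

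Add to (18) the two bounds
$$2u_c^\top M'v_c\le q|P_Uu_c|^2+q'|P_Vv_c|^2,$$
$$2u^\top\Gamma v\le q|\Pi_{\partial B}u_c|^2+q'|\Pi_{\partial A}v_c|^2+a^2|\Pi_Bv|^2/q+b^2|\Pi_Au|^2/q'.$$
By (10), the result is
$$u_c^\top(M'+\hat W)v_c+u^\top\Gamma v\le y(\bar\theta)+o(1).\tag{19}$$

Now let $u\perp\hat U$ and $v\perp\hat V$ be unit vectors with squared core entries at most $p/(4s)$. Choose a unit vector $(t,\xi)\in\mathbb R^{1+\hat r}$ such that $u'=tP_{\hat U}^\perp u_c+\hat U\xi$ is orthogonal to the first $\hat r$ columns of $U$. With $v'=tP_{\hat V}^\perp v_c+\hat V\xi$,
$$t^2u_c^\top R^\perp v_c+(1-t^2)y_*\le u'^\top(M+\hat W)v'=u'^\top(M'+\hat W)v'.$$
Apply (19) to $tu+\hat U\xi$ and $tv+\hat V\xi$. Their core parts are within $o(1)$ of $u'$ and $v'$, and $\|\Gamma\hat V\|+\|\Gamma^\top\hat U\|=o(1)$. We find $t^2(u^\top\tilde Rv-y_*)<0$, so
$$u^\top\tilde Rv\le y_*.\tag{20}$$

*Step 5: closing the induction.* Since $\kappa\le\kappa^0$, the matrix $D_\kappa^\perp$ is within $o(s)$ in nuclear norm of a product $\tilde x\tilde z^\top$. Here $\tilde x$ and $\tilde z$ come from $x$ and $z$ by shrinking heavy rows and projecting off $\hat U$ and $\hat V$. Their core rows have squared norm $\lesssim p/h$.

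We rebalance this product. Put
$$\Sigma=\tilde x^\top\tilde x+h^{-1/2}\tilde z^\top\tilde z,\qquad\Sigma'=\tilde z^\top\tilde z+h^{-1/2}\tilde x^\top\tilde x.$$
On their common range, let $\Xi\succ0$ solve $\Xi\Sigma\Xi=\Sigma'$. Its eigenvalues lie in $[h^{-1/4},h^{1/4}]$, and
$$\|\tilde x\Xi^{1/2}\|_F^2+\|\tilde z\Xi^{-1/2}\|_F^2\le2\|\Sigma^{1/2}\Sigma'^{1/2}\|_*\le2\|\tilde x\tilde z^\top\|_*+o(s).$$

For a random sign vector $\epsilon$, the vectors $u=\tilde x\Xi^{1/2}\epsilon$ and $v=\tilde z\Xi^{-1/2}\epsilon$ satisfy $\mathbb E\,uv^\top=\tilde x\tilde z^\top$. Except with probability $N^{-100}$, their squared core entries are $\lesssim ph^{-3/4}$. If both have squared norm at least $sh^{-1/2}$, then (20) applies after normalization. All other outcomes contribute $o(s)$. Hence
$$\langle\tilde R,D_\kappa^\perp\rangle\le y_*\|D_\kappa^\perp\|_*+o(s).$$

Inserting this and (17) into (14) gives
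$$\rho(X)-\rho(\hat X)-\langle G,D_\kappa\rangle\le y_*\|D_\kappa^\perp\|_*-\tfrac12(1-\eta/10)^2\|D_\kappa\|_F^2+o(s).$$
Compare this with (12). Since $\tau-y_*\ge\eta/2$ and $(1-\eta/10)^2-1/g\ge\eta/2$, the left side, $\|D_\kappa^\perp\|_*$ and $\|D_\kappa\|_F^2$ are all $o(s)$.

Take as new heavy indices those with $\kappa_i<1$. Each is either crowded or satisfies $p\lesssim\kappa_i^2|c_i|^2$, so there are $o(s/p)$ of them. The new core is a submatrix of $D_\kappa$. Thus $X$ is $o(s)$-close. ∎

### 4.4 Maximum Likelihood and Sharpness

*Proof of Corollary 2.* The hypothesis says $\theta_r\ge(1+\eta)\sqrt{ab}$, so $y(\theta_r)\ge1+L^{-C}$. Replace $L$ by a fixed power of itself, and take $\tau=g=1+1/L$, so that $g\tau+1/L<y(\theta_r)$.

By Lemma 11, $\hat X$ has $r$ singular values above $g\tau$. So $\rho(\hat X)$ is the largest penalty that a matrix of rank $r$ can have. By Theorem 1(b), every other matrix of rank at most $r$ has a strictly larger squared loss. The risk formula is Theorem 1(c) with $S(y)=y$. ∎

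*Proof of Proposition 3.* (a) Stationarity gives $\|W-p^{-1}\mathcal P_\Omega(X-M)\|\le\tau$. By Mirsky's inequality and the Marchenko–Pastur law,
$$p^{-2}\|\mathcal P_\Omega(X-M)\|_F^2\ge\sum_i(\sigma_i(W)-\tau)_+^2\ge c'N.$$
Since $\mathrm v^2|\Omega|$ is of order $p^2N$, this is the claim.

(b) We have $\|\mathcal P_\Omega Y\|/p=y(\theta_1)+o(1)<\tau$. So $0$ is the nuclear norm solution at $\lambda$ and at all larger levels. It is also a fixed point of every update there, so the algorithm returns $0$. By (8), the solution of (2) has objective value at most $F(0)-y(\theta_1)^2/2+g\tau^2/2+o(1)<F(0)$. ∎

## 5 Conclusions and Discussions

Under random sampling, the warm-start path of NC-Impute solves the nonconvex problem exactly, and the effective concavity parameter is $\gamma p$. Three limitations remain.

- *Operating rank.* For $\lambda_*<\lambda<C_0\lambda_*$, we prove optimality only among matrices of rank at most a small power of $pN$. Removing this cap seems to require a sharp form of (E4) for ranks of order $pN$.
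- *Constants.* The exponent $C_*$ is large, and the grid is far finer than those used in practice.
- *Model.* The proof uses Gaussian noise and uniform sampling. It does not cover the coherent and block-missing examples of [1].

## 6 Appendix

### 6.1 Additional Technical Material

**Lemma 10.** *Condition on $\Omega$. Let $\mathbf A=\sum_eg_eA_e$, where the $g_e$ are independent standard Gaussians and the $A_e$ are symmetric matrices of order at most $N^3$ with disjoint supports. Suppose $\|\sum A_e^2\|\le H$ and $\|A_e\|_F^2\le H/d$, with $H\ge1$. Fix $Z\succ0$ and a set of vectors $\omega$ with $|\omega|^2\le H$ and $\sum_e(\omega^\top A_e\omega)^2\le\varsigma^2$. With probability at least $1-e^{-t^2/2}$, all of them satisfy*
$$\omega^\top\mathbf A\omega\le\omega^\top Z^{-1}\omega+\sum_e(A_e\omega)^\top Z(A_e\omega)+L^CH^2d^{-1/4}+\varsigma t .$$

*Proof.* Put $A_0=-Z^{-1}-\sum A_eZA_e$. By Lehner's formula [18], the spectrum of the free model of $A_0+\mathbf A$ lies below $\lambda_{\max}(A_0+Z^{-1}+\sum A_eZA_e)=0$.

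We use the spectral inclusion theorem of [19, Section 2.1]. With probability $1-e^{-u^2}$, the spectrum of $A_0+\mathbf A$ is within $C\{(\sigma v)^{1/2}(\log N)^{3/4}+vu\}$ of the free spectrum. Here $\sigma^2=\|\sum A_e^2\|$ and, for disjoint supports, $v=\max\|A_e\|_F$. So $\mathbb E\lambda_{\max}(A_0+\mathbf A)_+\lesssim Hd^{-1/4}$.

The supremum of $\omega^\top(A_0+\mathbf A)\omega$ is $\varsigma$-Lipschitz in $(g_e)$. Gaussian concentration finishes the proof. ∎

*Proof of Lemma 4.* For (E1), the bound on $\|W\|$ is Lemma 10 with $Z=a^{-1}I\oplus b^{-1}I$. The other bounds follow from the scalar and matrix Bernstein inequalities.

For (E2), Bernstein's inequality and a union bound give $|\mathbb 1_A^\top Q\mathbb 1_B|\lesssim\sqrt{k^3/p}+k/p$ whenever $|A|,|B|\le k$. Take $k=\lceil sh/p\rceil$ and form convex combinations. This bounds $|\alpha^\top Q\alpha'|$ by the right side of (E2), for all vectors with $\ell_1$ norm at most $s$ and entries at most $p/h$ in absolute value. If $sh<p$, use the trivial bound $s^2/p$ instead. This handles the first term. The second term is $|\sum Q_{ij}\langle x_i\otimes x_i,z_j\otimes z_j\rangle|$, and Grothendieck's inequality reduces it to the same bound.

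For (E3), the first claim is a Chernoff bound with a union bound. For the second, let $n_j$ count the observed entries of column $j$ in the given rows. These are independent, and $\mathbb E\exp(n_j\mathbb 1_{n_j\ge2})\le1+C(pk)^2$. Apply Markov's inequality and a union bound.

For (E4), fix $\Omega$ and $k$. Let $\mathcal X$ be the Zariski closure of the image of the quadratic map $(x,z)\mapsto\mathcal P_\Omega(xz^\top)$ on $\mathbb C^{kN}$. It is an irreducible cone of dimension $j\le kN$, and its degree is at most $2^{kN}$ by Bézout's theorem.

Its volume in the ball of radius $t$ about $0$ is $\deg(\mathcal X)\,\pi^jt^{2j}/j!$. By Lelong's inequality, its volume within distance $\varepsilon$ of any of its points is at least $\pi^j\varepsilon^{2j}/j!$ (see [20] for both facts). So a $2\varepsilon$-separated subset of its unit ball has at most $2^{kN}(1+1/\varepsilon)^{2kN}$ points. Dudley's bound and Gaussian concentration give (E4). Real algebraic geometry is used for a similar purpose in [11]. ∎

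Below, boldface denotes the symmetric dilation $\mathbf W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$, and $\mathbf U=U\oplus V$. The next lemma follows the argument of [13].

**Lemma 11.** *Let $t=y(\theta)\ge1+\eta/4$ and $\varepsilon=(Lt)^Cd^{-1/2}<1/2$. For every $M'=U\operatorname{diag}(\theta_k')V^\top$, we have $\sigma_k(M'+W)>t$ if $\theta_k'>(1+\varepsilon)\theta$, and $\sigma_k(M'+W)\le t$ if $\theta_k'<(1-\varepsilon)\theta$.*

*Proof.* Let $\mathcal G=(t-\mathbf W)^{-1}$, and let $g_1,g_2$ be the averages of its diagonal over row and column indices. All equalities below hold up to $(Lt)^Cd^{-1/2}$, uniformly in $t$ by a grid argument.

The Schur complement formula, with the Hanson–Wright and Bernstein inequalities, gives $\mathcal G_{ii}(t-b^2g_2)=1$ for rows and $\mathcal G_{jj}(t-a^2g_1)=1$ for columns. So $q=g_1g_2$ solves $t^2q=(1+a^2q)(1+b^2q)$. The roots are $\theta^{-2}$ and $\theta^2/(ab)^2$. For $t\ge3$ we have $q\le1/3$, so continuity selects the first root.

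The law of $\mathcal G$ is invariant under conjugation by diagonal sign matrices. Hanson–Wright for these signs gives $\mathbf U^\top\mathcal G\mathbf U=g_1I\oplus g_2I$. Finally, the number of eigenvalues of $\mathbf M'+\mathbf W$ above $t$ equals the number of eigenvalues of $\mathcal G^{1/2}\mathbf M'\mathcal G^{1/2}$ above 1. The nonzero eigenvalues of the latter matrix are $\pm\theta_k'/\theta$, up to relative error $\varepsilon$. ∎

### 6.2 Proof of Proposition 5

We use the leave-one-out method of [6, 8, 21]. We apply it to Krylov vectors, so that no condition number appears.

Let $\|W'\|\le1+\eta/16$. Its *Krylov vectors* are $z_\ell=(\mathbf W'/(1+\eta/8))^\ell u$, where $\ell\ge0$ and $u$ is a column of $\mathbf U$. They decay geometrically, so only $\ell\le N$ needs a probabilistic argument. A *combination* is a linear combination of them with coefficients of $\ell_1$ norm $\lesssim1$. Let $\operatorname{dist}(W',W'')$ be the largest distance between corresponding Krylov vectors.

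Write $S(M+W')=M+\Delta$, and let $U_0,V_0$ be the singular vectors of this matrix. We need four deterministic facts.

(K1) *Singular vectors of $M+W'$ above $1+\eta/4$, and their images under $\mathbf W'$, are combinations.* An eigenvector $z$ of $\mathbf M+\mathbf W'$ with eigenvalue $t$ satisfies $(I-\mathbf W'/t)z=\mathbf U\xi$ with $|\xi|\le2|z|$. Expand the inverse.

(K2) *$\Delta$ is a sum of $\lesssim1$ outer products of combinations.* We have $\|\Delta\|\lesssim1$, and $\Delta V_0-W'V_0$ is $U_0$ times a bounded diagonal matrix. So the columns of $\Delta V_0$, and likewise those of $\Delta^\top U_0$, are combinations. The same holds for $\Delta^\top U$, because the rows of $P_{U_0}^\perp\Delta$ lie in the span of $V$. Now use $\Delta=\Delta P_{V_0}+P_U\Delta P_{V_0}^\perp$.

(K3) *The difference $E=S(M+W')-S(M+W'')$ satisfies $\|E\|_F\lesssim\operatorname{dist}(W',W'')$.* Strong convexity gives $(1-1/g)\|E\|_F^2\le\langle W'-W'',E\rangle$. Write $E=P_{U_0}E+P_{U_0}^\perp EP_{V_1}$, where $V_1$ holds the right singular vectors of $S(M+W'')$. Then use (K1) and the bound $|(\mathbf W'-\mathbf W'')z_\ell|\le4\operatorname{dist}(W',W'')$.

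(K4) *If $z$ and the columns of $U_0,V_1$ form a regular family, then $|(\mathbf Q\circ\mathbf E)z|\lesssim d^{-1/2}\|E\|_F$.* Use the same decomposition of $E$. One term is controlled by $\|Q\|/N$, and the other by regularity.

Define $X_0=M$ and
$$W_t=W-Q\circ(X_t-M),\qquad X_{t+1}=S(M+W_t).$$
For a row or column index $i$, define $X_t^{(i)}$ and $W_t^{(i)}$ in the same way, with that line of $W$ and $Q$ set to zero. They are independent of line $i$. We show by induction on $t\le N$, and for each $t$ by induction on $\ell$, that
$$\|W_t-W\|+\|W_t^{(i)}-W^{(i)}\|\lesssim d^{-1/2},\qquad|z_{\ell,t}-z_{\ell,t}^{(i)}|\lesssim N^{-1/2}.\tag{21}$$

First, the second bound implies regularity of all the vectors it covers. Coordinate $i$ of $z^{(i)}$ is zero or an entry of $\mathbf U$, which bounds the entries. Replacing $z,z'$ by $z^{(i)},z'^{(i)}$ changes $(\mathbf Q(z\circ z'))_i$ by $\lesssim d^{-1/2}$, and Bernstein's inequality bounds the resulting sum. The leave-one-out vectors inherit both properties by closeness.

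Given (21) at time $t-1$, facts (K2) and (K3) give the first bound at time $t$. They also show that $X_t-M$ and $X_t^{(i)}-M$ have entries $\lesssim1/N$, and that $\|X_t-X_t^{(i)}\|_F\lesssim N^{-1/2}$. Now
$$\mathbf W_t-\mathbf W_t^{(i)}=e_iw^\top+we_i^\top-\mathbf Q\circ(\mathbf X_t-\mathbf X_t^{(i)}),$$
where $w$ is line $i$ of $\mathbf W-\mathbf Q\circ(\mathbf X_t^{(i)}-\mathbf M)$, and $|w|\le2$.

Apply this matrix to $z=z_{l,t}^{(i)}$ with $l<\ell$. We have $|z_i|\le L/\sqrt N$. By independence, the Gaussian part of $w^\top z$ is at most $C\sqrt{\log N/N}$, and the rest is $\lesssim(dN)^{-1/2}$. By (K4), the last term is also $\lesssim(dN)^{-1/2}$. Telescoping gives the second bound in (21) for $\ell$. The constants do not grow, because the induction hypothesis enters only through terms that carry an extra factor $d^{-1/2}$.

Telescoping again, (K3) and (K4) give
$$\|X_{t+1}-X_t\|_F\lesssim\operatorname{dist}(W_t,W_{t-1})\lesssim d^{-1/2}\|X_t-X_{t-1}\|_F .$$
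At $t=N$ these increments are exponentially small. Regularity and contraction then persist deterministically for all later $t$. The limit $\hat X$ has the stated properties. ∎

### 6.3 Proof of Proposition 7

In this proof, errors are at most $K^Ch^{-c}+h^Cd^{-c}=o(1)$.

Choose $x$ and $z$ with $3K$ orthonormal columns, vanishing on $A$ and $B$ respectively, whose spans contain the columns of $E_c+E_B$ and the rows of $E_c+E_A$. Write $E_c=x\Upsilon z^\top$ and $E_A=\xi z^\top$. We describe the objects attached to the columns $j$. Those attached to the rows are defined symmetrically.

Let $z_j$ and $\hat z_j$ be the rows of $z$ and $P_Vz$. Let $\xi^j$ be $p^{-1/2}\xi$ with the rows $i$ such that $(i,j)\notin\Omega$ set to zero. Put $H_j=\xi^{j\top}\xi^j$ and $\bar H=n^{-1}\sum_jH_j$. Then
$$\|E_A\|_\Omega^2=\sum_jz_j^\top H_jz_j,\qquad\bar H\preceq(1+L^Cd^{-1/2})\,\xi^\top\xi.$$
With $\varepsilon=h^{-c}$ for a small $c$, put
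$$\Sigma_0=\Upsilon^\top\Upsilon+\varepsilon I,\qquad\Sigma_1=z^\top P_V^\perp z+\varepsilon I,\qquad\Sigma_2=z^\top P_Vz .$$

*Step 1: the contraction.* Let $H_*$ maximize, over $0\preceq H\preceq\bar H$, the function
$$\Psi(H)=2b\|(\Sigma_0+H)^{1/2}\Sigma_1^{1/2}\|_*-(1+\varepsilon)\operatorname{tr}H .$$
Since $\Psi(H_*)\ge0$, we have $\operatorname{tr}H_*\le K^C$. Up to a factor $1+L^Cd^{-1/2}$, we can write $H_*=\xi^\top C_A^\top C_A\xi$ with a contraction $C_A$. Therefore
$$\tfrac12\Psi(H_*)=b\|(E_c+\tilde E_A)P_V^\perp\|_*-\tfrac12\|\tilde E_A\|_F^2+o(1).\tag{22}$$

The first term of $\Psi(H)$ equals $\min_{\Xi\succ0}\{\operatorname{tr}\Xi\Sigma_1+b^2\operatorname{tr}\Xi^{-1}(\Sigma_0+H)\}$. At $H_*$, the minimizer satisfies $\Xi\Sigma_1\Xi=b^2(\Sigma_0+H_*)$, and the gradient of $\Psi$ is $\nabla=b^2\Xi^{-1}-(1+\varepsilon)I$. In particular $\|\Xi^{\pm1}\|\le(K/\varepsilon)^C$.

We claim that $\Lambda=\Xi-H_*$ is positive definite. Let $v$ be a unit eigenvector of $\Xi^{-1/2}H_*\Xi^{-1/2}$ with eigenvalue $\mu>0$. Then $\Xi^{1/2}v$ lies in the range of $H_*$, so $H_*$ can be decreased in this direction. Optimality gives $v^\top\Xi^{1/2}\nabla\Xi^{1/2}v\ge0$. Hence
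$$b^2\ge v^\top\Xi^{1/2}\Sigma_1\Xi^{1/2}v\ge b^2(\mu+\varepsilon/\|\Xi\|).$$
Thus $\Lambda\succ0$ and $\|\Lambda^{-1}\|\le(K/\varepsilon)^C$.

*Step 2: fluctuations of $H_j$ do not help.* Put $T_j=(\Lambda+H_j)^{-1}$, $\bar T=n^{-1}\sum_jT_j$ and $z_j^0=T_j\Xi\hat z_j$. We claim that
$$\sum_j(z_j-z_j^0)^\top T_j^{-1}(z_j-z_j^0)+\nu\sum_j\operatorname{tr}T_j(\Upsilon^\top\Upsilon+H_j)\le\|E_A\|_\Omega^2+\Psi(H_*)+o(1).\tag{23}$$

Step 4 below shows that
$$\sum_j\hat z_j^\top\Xi T_j\Xi\hat z_j=\operatorname{tr}(\bar T\Xi\Sigma_2\Xi)+o(1).\tag{24}$$
Expand the square in (23), and use $n\nu=b^2$ and $T_jH_j=I-T_j\Lambda$. The left side is then at most $\|E_A\|_\Omega^2+\ell(\bar T)+o(1)$, where
$$\ell(T)=(1+\varepsilon)\operatorname{tr}\Lambda-2\operatorname{tr}\Xi\Sigma_2+3Kb^2+\operatorname{tr}T(\Xi\Sigma_2\Xi+b^2\Sigma_0-b^2\Lambda).$$
The last parenthesis equals $-\Xi\nabla\Xi$, and $\ell(\Xi^{-1})=\Psi(H_*)$.

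By operator convexity of the inverse, $(\Lambda+\bar H)^{-1}\preceq\bar T\preceq\Lambda^{-1}$. The matrix $\Xi^{-1}$ lies in the same interval. So
$$H(t)=\big(\Xi^{-1}+t(\bar T-\Xi^{-1})\big)^{-1}-\Lambda,\qquad0\le t\le1,$$
is a feasible path starting at $H_*$. The derivative of $\Psi$ along it at $t=0$ equals $\ell(\bar T)-\ell(\Xi^{-1})$. This is nonpositive by optimality, which proves (23).

*Step 3: the Gaussian form.* Let $\omega$ consist of a first coordinate equal to 1, the blocks $(z_j,\xi^jz_j)$, and the analogous blocks for rows. Write $W_e=\sqrt{\nu/p}\,g_e$ for $e\in\Omega$. Then $2\langle W,E\rangle=\omega^\top\mathbf A\omega$ with $\mathbf A=\sum g_eA_e$, as follows.

- For a core entry $(i,j)$, the matrix $A_e$ couples $x_i$ and $z_j$ through $\sqrt{\nu/p}\,\Upsilon$.
- For $(i,j)\in A\times B^c$, it couples the first coordinate and $(\xi^jz_j)_i$ with weight $\sqrt\nu$. Entries of $A^c\times B$ are treated symmetrically.

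The hypotheses of Lemma 10 hold with $H=h^C$ and $\varsigma^2\le4K^2/N$.

Define $\omega^0$ like $\omega$, with $z_j^0$ in place of $z_j$. Let $\mathcal T$ be block diagonal, with $0$ in the first coordinate, the blocks $\binom I{\xi^j}T_j\binom I{\xi^j}^\top$, and their analogues for rows. These blocks have norm at most $1+\|\Lambda^{-1}\|$, however large $\xi$ is. It follows that $|\omega^0|\le h^C$.

Take any $Z\succ0$ that exceeds $\mathcal T+\sqrt d\,\omega^0\omega^{0\top}$ by a positive semidefinite matrix of norm at most $N^{-5}$. Then $\omega^\top Z^{-1}\omega$ is at most $d^{-1/2}$, plus the first sum in (23), plus its analogue for rows.

In the variance term of Lemma 10, the rank-one part of $Z$ contributes at most $h^Cd^{-1/2}$. The column blocks contribute at most
$$\nu\sum_{i,j}(1+Q_{ij})\,x_i^\top\Upsilon T_j\Upsilon^\top x_i+\nu\sum_j\operatorname{tr}T_jH_j .$$
Here $|\Upsilon^\top x_i|$ is the norm of row $i$ of $E_c$, so $|\Upsilon^\top x_i|^2\le Kp/h$. The part involving $Q$ is therefore at most $(K/\varepsilon)^C\nu\|Q\|\sqrt{Np/h}=o(1)$. What remains is the second sum in (23).

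Lemma 10, (23) and (22) now give the proposition, once we verify uniformity.

*Step 4: uniformity.* Fix $A$, $B$ and $\Omega$. The entries of $\mathcal T$ and $\omega^0$ are bounded rational functions, of degree $O(K)$, of at most $h^C/p$ real parameters. These are $\xi,\Lambda,\Xi,V^\top z$ and their analogues for rows.

Warren's theorem, in the form of [22], says that $M_0$ polynomials of degree at most $D_0$ in $k\le M_0$ variables have at most $(CD_0M_0/k)^k$ sign patterns. Apply it to the comparisons of these entries with a grid of mesh $N^{-10}$. It shows that at most $\exp(h^C/p)$ matrices $Z$ are needed. The same bound holds after rounding $\Upsilon$ and counting the choices of $A$ and $B$.

All these choices, and the sets of vectors $\omega$ assigned to them, depend on $\Omega$ and not on $(g_e)$. So Lemma 10 with $t^2=h^C/p$ covers all of them, and $\varsigma t\le h^Cd^{-1/2}$.

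It remains to prove (24). For this we bound $\sum_j(V_{jk}V_{jl}-\delta_{kl}/n)T_j$ uniformly over $A$, $\xi$ and $\Lambda$. The weights are $\lesssim1/N$ and sum to zero. For fixed parameters the $T_j$ are independent and identically distributed, so the sum has mean zero. For every $\Omega$, the covering just constructed has logarithmic size at most $h^C/p$. Symmetrization and the bounded differences inequality therefore bound the supremum by $h^Cd^{-1/2}$. ∎
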